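\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}

\title{Differential Description Length and the Price of a Fixed Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential description length (DDL) obtains generalization error from the increments of a universal codelength. Its block and sequential forms agree exactly when the coder ignores the order of the data, that is, when it is a Bayes mixture with a fixed prior. This paper asks whether such a coder can also be an asymptotically minimax learner, and shows that it cannot. For binary labels we find the exact worst-case constant of the best prior, for any number of feature values and any split of the data. For one-step prediction it is $0.50922\ldots$ per parameter, against the minimax value $\frac12$. Thus Krichevskiy's rule, known to be the best add-constant rule, is the best Bayes mixture. For large label alphabets the answer changes. Every Dirichlet prior has an excess over the minimax constant that is linear in the number of labels. We construct a prior whose excess is bounded independently of the number of labels, at every sample size.
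\end{abstract}

\section{Introduction}

Minimum description length (MDL) compares models by the codelength they give the data \citep{Rissanen78}. \citet{DDL} adapted it to generalization error. They subtract the codelength of the first $m$ training samples from that of all $n$, divide by $n-m$, and call the result differential description length (DDL).

Their framework rests on two equivalences. One is between universal coding and learning: each increment of a sequential codelength is a generalization error, so a good coder should be a good learner. The other is between sequential coders and block coders that use only counts, and it lets them compute DDL in three interchangeable ways. The second equivalence is exact for \emph{exchangeable} coders, which are the Bayes mixtures whose prior does not depend on $n$. We ask whether the first can hold at the same time. Is there one prior whose description length has asymptotically minimax increments? If not, how much must be lost?

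In location and scale families nothing is lost, since one improper prior is exactly minimax for conditional coding \citep{LiangBarron04}. For an alphabet of $M$ labels, the minimax excess log-loss is $(M-1)/(2n)$ to first order, but the rule of \citet{BraessSauer04} that attains it is not exchangeable. The sharp results for mixtures concern Dirichlet priors. The uniform prior has constant $M-1$ \citep{Braess02}. \citet{Krichevskiy98} showed that the best add-constant rule has constant $0.50922\ldots$ per parameter. \citet{BG24,BG26} extended his binary analysis to the coding of a block after training, which is the setting of DDL. \citet{Komaki12} found a Dirichlet prior that is asymptotically minimax once a neighborhood of the boundary of the simplex is removed. In the related Poisson problem, \citet{LiKomaki22} proved a bound of $0.52$ per parameter for the Jeffreys prior and for shrinkage priors that dominate it. These results leave open whether some other prior attains $\frac12$.

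Table~\ref{tab:results} summarizes the answer, for $K$ feature values and $M$ labels. No prior is minimax. With binary labels, no prior improves on the best product of beta priors (Theorem~\ref{thm:lower}). With many labels, a mixture over partitions of the labels removes all of the Dirichlet excess except a bounded amount per feature value (Theorem~\ref{thm:upper}). The price of a fixed prior is therefore of exact order $K$, uniformly in $M$.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline
Class of coders & $M=2$ & any $M\ge2$\\
\hline
All sequential coders & $0$ & $0$\\
Dirichlet priors & $K\varepsilon_\alpha$ & $K(M-1)\varepsilon_\alpha$\\
All priors (this paper) & $K\varepsilon_\alpha$ & between $K\varepsilon_\alpha$ and $Kc_*$\\
\hline
\end{tabular}
\caption{\label{tab:results}Smallest excess of the constant (\ref{eq:V}) over $K(M-1)/2$ when $m/n\to\alpha\in(0,1]$. Here $\varepsilon_\alpha>0$, $\varepsilon_1=0.00922\ldots$, and $c_*$ is an absolute constant.}
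\end{table}

\section{Theory}

The samples $(x_i,y_i)$ are iid from $P(x)P(y|x)$, with $x\in\{1,\ldots,K\}$ and $y\in\{1,\ldots,M\}$. The decoder knows the features, and codelengths are in nats. We write $|t|$ for the sum of the entries of a vector $t$, $e_x$ for a unit vector, and $\pi_\lambda$ for the Poisson mass function with mean $\lambda$.

\subsection{Exchangeable Coding and Learning}

A \emph{coder} assigns positive probabilities $Q(y^n|x^n)=\prod_{i\le n}Q(y_i|x^i,y^{i-1})$. It is \emph{exchangeable} if $Q(y^n|x^n)$ depends only on the counts of the pairs $(x,y)$. In that case the sequential codelength of samples $m+1,\ldots,n$ is the difference of two block codelengths, each computed from counts. Every mixture over $(P(\cdot|x))_{x\le K}$ is exchangeable, even if the prior couples different feature values. De Finetti's theorem for partial exchangeability gives the converse, which we will not need.

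Let $C(n)=E[-\ln Q(y^n|x^n)]$. Then
\[
R_n=C(n)-C(n-1)-H(Y|X)
\]
is the excess generalization error after $n-1$ samples, and the expected DDL is $H(Y|X)+\frac1{n-m}\sum_{i=m+1}^nR_i$. Take $m=\lfloor\alpha n\rfloor$ if $0<\alpha<1$, and $m=n-1$ if $\alpha=1$. We measure a coder by
\begin{equation}
\boxed{V_\alpha(Q)=\lim_{T\to\infty}\ \sup_{n,P:\ n\min_xP(x)\ge T}\ \frac1{\ln(n/m)}\sum_{i=m+1}^nR_i}\label{eq:V}
\end{equation}
Each feature value is thus seen many times, while $P(y|x)$ is unrestricted. The number $V_1$ is the worst-case coefficient of $1/n$ in the generalization error. The term $\frac K{2(n-m)}\log\frac nm$ found by \citet{DDL} for a fixed binary source corresponds to the value $K/2$.

Suppose the $K$ substreams are coded separately, and let $R^{(x)}_l$ be the excess error for substream $x$ alone. Then
\begin{equation}
nR_n=\sum_xE\big[n_xR^{(x)}_{n_x}\big],\qquad n_x\sim\mathrm{Bin}(n,P(x)),\label{eq:streams}
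\end{equation}
where a term with $n_x=0$ is zero. For a single stream we use the following result of \citet{BraessSauer04}. Put
\begin{equation}
a_0(0)=\tfrac12,\qquad a_0(1)=2,\qquad a_0(j)=j+\tfrac34\quad(j\ge2).\label{eq:BS}
\end{equation}
If a label seen $j$ times gets probability proportional to $a_0(j)$, then $\sup_PnR_n\to(M-1)/2$.

\subsection{Dirichlet Coders}

Rare labels have approximately Poisson counts. For a positive sequence $a$ define
\[
r[a](\lambda)=\sum_{j\ge0}\pi_\lambda(j)\Big(\lambda\ln\frac\lambda{a(j)}-\lambda+a(j)\Big),
\]
a sum of nonnegative terms, and write $r_b$ when $a(j)=j+b$. If $a(j)=j+b$ for all large $j$, then $r[a]$ is continuous and
\begin{equation}
r[a](\lambda)=\frac12+\frac{6b^2-12b+5}{12\lambda}+O(\lambda^{-2}),\qquad\lambda\to\infty.\label{eq:expansion}
\end{equation}
To see this, write $r_b(\lambda)=b-\lambda E\ln(1+Z)$ with $Z=(X+b-\lambda)/\lambda$ and $X\sim\pi_\lambda$. Up to $O(\lambda^{-3})$, the first six moments of $Z$ are $b/\lambda$, $1/\lambda+b^2/\lambda^2$, $(1+3b)/\lambda^2$, $3/\lambda^2$, $0$ and $0$. Now apply Taylor's formula. The event $Z<-\frac12$ and the exceptional values of $j$ contribute exponentially little. The multinomial version of (\ref{eq:expansion}) is in \citet{Komaki12}.

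Let $E_w$ average over $w\in[\alpha,1]$ with $\ln w$ uniform, so that $w=1$ if $\alpha=1$. Define
\[
\Phi_\alpha(b)=\sup_{\lambda>0}E_w\,r_b(w\lambda),\qquad\varepsilon_\alpha=\min_{b>0}\Phi_\alpha(b)-\frac12 .
\]
The minimum exists because $\Phi_\alpha$ is lower semicontinuous and tends to infinity as $b\to0$ or $b\to\infty$. We have $\Phi_\alpha(b)\ge r_b(0)=b$, and (\ref{eq:expansion}) gives $\Phi_\alpha(b)>\frac12$ for $b\le\frac12$. Hence $\varepsilon_\alpha>0$. \citet{Krichevskiy98} computed $\frac12+\varepsilon_1=0.50922\ldots$.

The first two rows of Table~\ref{tab:results} are essentially known from \citet{BraessSauer04}, \citet{Krichevskiy98} and \citet{BG26}. We derive them in our notation.

\begin{prop}\label{prop:known}
The minimum of $V_\alpha$ over all coders is $K(M-1)/2$. Its minimum over products of Dirichlet priors is $K(M-1)(\frac12+\varepsilon_\alpha)$.
\end{prop}

\begin{proof}
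Consider one stream with law $p$ and prior $\mathrm{Dir}(b_1,\ldots,b_M)$. With $\lambda_y=np_y$ and $X_y\sim\mathrm{Bin}(n-1,p_y)$,
\[
nR_n=n\ln\Big(1+\frac{|b|-1}n\Big)+\sum_y\lambda_yE\ln\frac{\lambda_y}{X_y+b_y}.
\]
Let $n\to\infty$ along a sequence on which each $\lambda_y$ converges in $[0,\infty]$. If the limit is finite, term $y$ is $r_{b_y}(\lambda_y)-b_y+o(1)$. If it is infinite, a second-order Taylor expansion gives $\frac12-b_y+\frac12p_y+o(1)$. Therefore, uniformly in $p$,
\begin{equation}
nR_n=\sum_yr_{b_y}(np_y)-\tfrac12+o(1).\label{eq:dirichlet}
\end{equation}
The function $r_b$ is bounded and uniformly continuous in $\ln\lambda$. So for $K$ streams (\ref{eq:streams}) gives $nR_n=\sum_{x,y}r_{b_{xy}}(nP(x,y))-K/2+o(1)$. For each $x$ the most likely label contributes $\frac12+o(1)$, and the other values $nP(x,y)$ can be chosen freely. Thus $V_\alpha=\sum_x\max_{y'}\sum_{y\ne y'}\Phi_\alpha(b_{xy})$, which proves the second claim.

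For the first claim, (\ref{eq:streams}) and the rule (\ref{eq:BS}) give the upper bound. For the lower bound, fix $P(x)=1/K$ and draw the $P(\cdot|x)$ independently and uniformly. The Bayes rule has $b_{xy}=1$, and by bounded convergence its average $nR_n$ tends to $K(M-1)/2$.
\end{proof}

\subsection{Analysis of Arbitrary Priors}

A general prior can be singular, can oscillate near the boundary, and can share information between feature values. With binary labels none of this improves the worst case.

\begin{thm}\label{thm:lower}
For every exchangeable coder $Q$ and every $\alpha\in(0,1]$,
\[
V_\alpha(Q)\ge\frac{K(M-1)}2+K\varepsilon_\alpha .
\]
For $M=2$, equality is attained by using the add-$b$ rule on each substream, where $b$ minimizes $\Phi_\alpha$.
\end{thm}

The idea is that adding a rare label and adding a common label commute. Averaged over the logarithm of the sample size, this forces the probability given to a label seen $k$ times to have the form $(k+b)/n$.

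\begin{proof}
The case of equality follows from Proposition~\ref{prop:known}. For the inequality we may assume $V_\alpha(Q)<\infty$. First let $\alpha<1$.

\emph{Step 1: two increments.} Independently for each $x$, draw $p'_x$ uniformly from the distributions on $\{2,\ldots,M\}$, and let $\bar H=EH(p'_x)$. For integer vectors $k,j\ge0$ of length $K$, let $\mathcal D(k,j)$ be a training set in which $x$ occurs $k_x$ times with label $1$ and $j_x$ times with labels drawn iid from $p'_x$. By exchangeability,
\[
F(k,j)=-E\ln Q(\mathcal D(k,j))-|j|\bar H
\]
does not depend on the order of the samples. For $j_x\ge1$ put
\[
A_{x,k}(j)=F(k+e_x,j)-F(k,j)-\ln j_x,\qquad B_{x,k}(j)=j_x\big[F(k,j+e_x)-F(k,j)\big].
\]
Writing a mixed difference of $F$ in two ways gives
\begin{equation}
B_{x,k+e_z}(j)-B_{x,k}(j)=j_x\big[A_{z,k}(j+e_x)-A_{z,k}(j)\big]+1_{\{x=z\}}\,j_x\ln(1+1/j_x).\label{eq:commute}
\end{equation}

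Let $\hat p$ be the probability that $Q$ gives to label $1$ at $x$ after $\mathcal D(k,j)$. Then $A_{x,k}(j)=-E\ln(j_x\hat p)$. Coding any other label costs $-\ln(1-\hat p)\ge\hat p$, plus the cost of identifying it within $\{2,\ldots,M\}$. The expectation of the latter is at least the Bayes cost, which we write as $\bar H+\tau(j_x)/j_x$. Here $\tau\ge0$, and $\tau(l)\to(M-2)/2$ by (\ref{eq:dirichlet}). Jensen's inequality gives
\begin{equation}
B_{x,k}(j)\ge e^{-A_{x,k}(j)}+\tau(j_x).\label{eq:kraft}
\end{equation}

\emph{Step 2: averaging over sources.} Fix $\lambda\in(0,\infty)^K$ and a finite set $\mathcal K$ of vectors $k$. For a vector $t$ with large positive entries, take $n=\lceil|t|\rceil$ and
\[
P(x)=t_x/|t|,\qquad P(1|x)=\epsilon_x=\lambda_x/t_x,\qquad P(y|x)=(1-\epsilon_x)p'_x(y)\quad(y\ge2).
\]
Averaged over $p'$, the error $R_{i+1}$ equals
\begin{equation}
\sum_{|k+j|=i}\mathrm{Mult}(k+j;i,P)\prod_z\mathrm{Bin}(k_z;k_z+j_z,\epsilon_z)\sum_xP(x)D_{x,k}(j),\label{eq:risksum}
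\end{equation}
where
\[
D_{x,k}(j)=\epsilon_x\big(A_{x,k}(j)+\ln(j_x\epsilon_x)\big)+(1-\epsilon_x)\big(B_{x,k}(j)/j_x+\ln(1-\epsilon_x)\big).
\]
This is an expected divergence, so it is nonnegative. By (\ref{eq:V}), the sum of (\ref{eq:risksum}) over $\alpha|t|+1\le i<|t|$ is at most $(V_\alpha(Q)+o(1))\ln(1/\alpha)$.

For $u\in[1,4]^K$, integrate this inequality against $\prod_xdt_x/t_x$ over $\prod_x[T^{u_x}/2,\,2T^{u_x+1}/\alpha]$. The region has measure $(1+o(1))(\ln T)^K$ as $T\to\infty$. On the left we keep only the terms with $k\in\mathcal K$ and $j\in\mathcal B_u=\prod_x[T^{u_x},T^{u_x+1}]$. In each term we change variables from $t$ to $w=i/|t|$ and the feature distribution $P$:
\[
\mathrm{Mult}(k+j;i,P)\prod_x\frac{dt_x}{t_x}=\frac i{\prod_x(k_x+j_x)}\,\frac{dw}w\,\mathrm{Dir}(k+j)(dP),\qquad\frac{\alpha i}{i-1}\le w<1 .
\]
We also keep only those $P$ with $|iP(x)/(k_x+j_x)-1|\le T^{-1/4}$ for all $x$. By Chebyshev's inequality they have Dirichlet probability $1-o(1)$. For these $P$, the vector $t$ lies in the region of integration, $iP(x)/j_x\to1$, and $j_x\epsilon_x\to w\lambda_x$. The binomial probabilities therefore tend to Poisson probabilities. All these limits are uniform in $j$, $w$ and $u$. Define
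\begin{align*}
\Av_uG&=\frac1{(\ln T)^K}\sum_{j\in\mathcal B_u}\frac{G(j)}{\prod_xj_x},\\
\mathcal L(A,B)&=\sum_x\sum_{k\in\mathcal K}E_w\Big[\prod_z\pi_{w\lambda_z}(k_z)\,\Big(w\lambda_x\big(A_{x,k}+\ln(w\lambda_x)-1\big)+B_{x,k}\Big)\Big].
\end{align*}
We have shown that, uniformly in $u$,
\begin{equation}
\Av_u\mathcal L(A,B)\le V_\alpha(Q)+o(1)\Big(1+\sum_x\sum_{k\in\mathcal K}\Av_u(|A_{x,k}|+B_{x,k})\Big).\label{eq:avg}
\end{equation}
The function $\mathcal L$ is affine, with a positive coefficient on each of its variables. Since $B_{x,k}\ge e^{-A_{x,k}}$, it is at least $c\sum(|A_{x,k}|+B_{x,k})-c'$ for some $c,c'>0$. So (\ref{eq:avg}) shows that $\Av_u(|A_{x,k}|+B_{x,k})$ is bounded for large $T$, uniformly in $u$. The error term in (\ref{eq:avg}) is therefore $o(1)$.

\emph{Step 3: the limit.} Let $\Av=\int_{[2,3]^K}\Av_u\,du$. It gives $j$ the weight
\[
\prod_x\frac{(1-|\ln j_x/\ln T-3|)_+}{j_x\ln T},
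\]
and its total mass tends to $1$. Choose a sequence $T\to\infty$ along which $\Av A_{x,k}\to\bar A_{x,k}$ and $\Av B_{x,k}\to\bar B_{x,k}$ for all $x$ and $k$.

Apply $\Av$ to (\ref{eq:commute}) and sum the first term on the right by parts in $j_x$. The numerator of the weight changes by at most $1/(j_x\ln T)$ when $j_x$ increases by one, and the relevant $j$ lie in $4^K$ boxes $\mathcal B_u$. So this term is $O(1/\ln T)$, and
\[
\bar B_{x,k}=\bar B_{x,0}+k_x .
\]
Put $b_x=\bar B_{x,0}-(M-2)/2$. By (\ref{eq:kraft}) and Jensen's inequality, $e^{-\bar A_{x,k}}\le k_x+b_x$. In particular $b_x>0$. By (\ref{eq:avg}), $\mathcal L(\bar A,\bar B)\le V_\alpha(Q)$. Substitute $\bar A_{x,k}\ge-\ln(k_x+b_x)$ and let $\mathcal K$ increase to the set of all $k$. Monotone convergence gives
\begin{equation}
V_\alpha(Q)\ge\frac{K(M-2)}2+\sum_xE_w\,r_{b_x}(w\lambda_x).\label{eq:final}
\end{equation}
The $b_x$ do not depend on $\lambda$, so taking the supremum over $\lambda$ proves the theorem for $\alpha<1$.

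Finally, suppose $V_1(Q)<\infty$. Summing one-step bounds gives $V_\alpha(Q)\le V_1(Q)$ for all $\alpha<1$. The $b_x$ do not depend on $\alpha$ either, so we can let $\alpha\to1$ in (\ref{eq:final}) and then take the supremum.
\end{proof}

The loss comes from taking a difference of codelengths. By choosing $b=\frac12$ we get
\[
\varepsilon_\alpha\le\frac1{\ln(1/\alpha)}\int_0^\infty\big|r_{1/2}(\lambda)-\tfrac12\big|\,\frac{d\lambda}\lambda,
\]
and the integral is finite. Thus $\varepsilon_\alpha\to0$ as $\alpha\to0$, where DDL approaches ordinary MDL.

\section{Coding with Many Labels}

A Dirichlet prior pays $\varepsilon_\alpha$ for every rare label, whereas Theorem~\ref{thm:lower} charges for only one per feature value. We now show that the theorem has the right order.

The prior $W_M$ has three parameters, $s\ge2$, $0<\beta\le\frac12$ and $\kappa>0$. It generates a distribution $\tilde p$ on the labels as follows.
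\begin{enumerate}
\item Partition the labels into blocks $B$, with probability proportional to
\[
\prod_B\kappa\,(|B|-1)!\,\frac{\Gamma(\beta|B|)\,\Gamma((s-\beta)|B|)}{\Gamma(s|B|)} .
\]
\item Draw the total probabilities of the blocks from $\mathrm{Dir}((\beta|B|)_B)$.
\item Independently divide each total within its block according to $\mathrm{Dir}(s,\ldots,s)$.
\end{enumerate}
We take $s$ large and $\beta$ small. Labels in one block then have similar probabilities, while different blocks can lie on very different scales. Each block carries a shrinkage prior of the type in \citet{Komaki04}, and mixing over shrinkage targets goes back to \citet{George86}.

\begin{thm}\label{thm:upper}
There are absolute constants $s,\beta,\kappa,c_*$ such that the exchangeable coder that uses $W_M$ independently on each substream satisfies
\[
R_n\le\frac Kn\Big(\frac{M-1}2+c_*\Big)
\]
for all $K$, all $M\ge2$, all $n\ge1$ and all sources $P$. In particular, $V_\alpha\le K(M-1)/2+Kc_*$ for every $\alpha$.
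\end{thm}

The proof takes up the rest of this section. We compare the mixture with a minimax rule that has slack on rare labels, and show that the posterior fits the rare labels well enough to stay within that slack.

By (\ref{eq:streams}) we may take $K=1$. Let $p$ be the true law, and let $k\sim\mathrm{Mult}(n,p)$ be the label counts. Put
\[
\lambda_i=np_i,\qquad v(x)=\frac1{1+x},\qquad S=\sum_iv(\lambda_i),\qquad\phi(j)=\#\{i:k_i=j\}.
\]
The quantity $S$ is a weighted count of the rare labels. We write $\ip fg=\sum_{j\ge0}f(j)g(j)$. From now on, $O(1)$ is bounded independently of $M$, $n$, $p$ and $k$, but may depend on the parameters we choose.

\subsection{Reduction to a Poisson Problem}

\begin{lem}\label{lem:slack}
There are $\delta>0$, an integer $J$, and a positive sequence $a$ with $a(j)=j+\frac34$ for $j>J$, such that $r[a]\le\frac12-\delta v$ on $[0,\infty)$.
\end{lem}

\begin{proof}
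Apply the rule (\ref{eq:BS}) to the binary source $(\lambda/n,1-\lambda/n)$. Write the divergence as $\sum_y(p_y\ln(p_y/\hat p_y)-p_y+\hat p_y)$ and keep the first of these nonnegative terms. Fatou's lemma gives $r[a_0]\le\frac12$. For $b=\frac34$ the coefficient of $1/\lambda$ in (\ref{eq:expansion}) is $-5/96$. So there is an integer $J\ge2$ with $r[a_0](\lambda)\le\frac12-\frac1{20\lambda}$ for $\lambda\ge J$.

Lowering $a_0(J)$ by $\epsilon\le\frac34$ adds at most $\epsilon\pi_\lambda(J)(\lambda/J-1)$ to the risk. For small $\epsilon$ the risk is then below $\frac12$ on $(0,\infty)$. Lowering $a_0(0)$ by $\epsilon'\le\frac14$ adds at most $\epsilon'e^{-\lambda}(4\lambda-1)$. For small $\epsilon'$ the risk is then below $\frac12$ on $[0,\infty)$. Continuity and (\ref{eq:expansion}) now give $\delta$.
\end{proof}

We fix this $a$, $J$ and $\delta$.

\begin{lem}\label{lem:binpoi}
If $|\psi(j+2)-2\psi(j+1)+\psi(j)|\le c\,v(j)$ for all $j\ge0$, then $|E\psi(k_i)-\ip\psi{\pi_{\lambda_i}}|\le c\,p_i$.
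\end{lem}

\begin{proof}
Assume $p_i>0$, and replace the $n$ Bernoulli summands of $k_i$ by Poisson variables one at a time. The sum $X$ of the other $n-1$ summands satisfies
\[
Ev(X)=\int_0^1Ez^Xdz\le\int_0^1e^{-(n-1)p_i(1-z)}dz\le\frac2{np_i}.
\]
So $l\mapsto E\psi(X+l)$ differs from its linear interpolant at $l=0,1$ by at most $\binom l2\,2c/(np_i)$. The mean of $\binom l2$ under $\pi_{p_i}$ is $p_i^2/2$. Hence each replacement costs at most $c\,p_i/n$.
\end{proof}

Next we represent $W_M$ through a gamma process. Let $\mathbb G_\nu$ be the law of a random measure $\xi$ on $(0,\infty)$ whose masses $\xi(I)$ are $\mathrm{Gamma}(\nu(I),1)$ and independent on disjoint sets. It satisfies the conjugacy formula \citep{LoWeng89}
\begin{equation}
\mathbb G_\nu(d\xi)\,\xi(d\theta)=\nu(d\theta)\,\mathbb G_{\nu+\delta_\theta}(d\xi).\label{eq:conj}
\end{equation}
Take $\nu(d\theta)=\kappa\,d\theta/\theta$ and consider the $\sigma$-finite measure
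\begin{equation}
\mathbb G_\nu(d\xi)\prod_{i=1}^M\Theta_i^\beta\,\xi(d\Theta_i)\,\mathrm{Gamma}(d\Lambda_i;\text{ shape }s,\text{ mean }\Theta_i).\label{eq:hier}
\end{equation}
Iterating (\ref{eq:conj}) gives a sum over partitions. Each block $B$ shares one value $\Theta_B$, with measure $\kappa(|B|-1)!\,\theta^{\beta|B|-1}d\theta$. Given the $\Theta_i$, the law of $\xi$ is $\mathbb G_{\nu+\sum_i\delta_{\Theta_i}}$.

Within a block the normalized $\Lambda_i$ are $\mathrm{Dir}(s,\ldots,s)$. Integrating out $\Theta_B$ gives their sum $z_B$ the measure
\[
\kappa(|B|-1)!\,s^{\beta|B|}\frac{\Gamma((s-\beta)|B|)}{\Gamma(s|B|)}\,z_B^{\beta|B|-1}dz_B .
\]
So with $z=|\Lambda|$ and $\tilde p=\Lambda/z$, the measure of $(z,\tilde p)$ is proportional to $z^{\beta M-1}dz\,W_M(d\tilde p)$.

Multiply (\ref{eq:hier}) by $\prod_i\pi_{\Lambda_i}(k_i)$. The result has finite mass, and we let $E_k$ denote expectation after normalizing it. Under $E_k$, the vector $\tilde p$ has its usual posterior law, and $z\sim\mathrm{Gamma}(n+\beta M,1)$ is independent of it. Plain $E$ averages over $k$. For $k_i\ge1$, the coder gives label $i$ probability $1/E_k[1/\tilde p_i]$ after counts $k-e_i$. By symmetry of the $n$ samples,
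\begin{align*}
nR_n&=\sum_i\lambda_i\ln p_i+E\sum_ik_i\ln E_k[1/\tilde p_i]\\
&=\sum_i\lambda_i\ln\lambda_i+n\ln\Big(1+\frac{\beta M-1}n\Big)+E\sum_ik_i\ln E_k[1/\Lambda_i].
\end{align*}
Here and below, terms with a factor $k_i=0$ are zero. The middle term is at most $\beta M=\sum_i(E_k\Lambda_i-k_i)$. In the last term we use $\ln x\le cx-1-\ln c$ with $c=a(k_i-1)$. Writing $\psi(j)=a(j)-j-j\ln a(j-1)$, we obtain
\[
nR_n\le\sum_i\big(\lambda_i\ln\lambda_i+E\psi(k_i)\big)+E\Delta,
\]
where
\[
\Delta=\sum_i\Big(E_k\Lambda_i+k_ia(k_i-1)E_k[1/\Lambda_i]-a(k_i)-k_i\Big).
\]
This is a risk estimate in the manner of \citet{Hudson78}. \citet{LiKomaki22} use a similar inequality to compare with the Jeffreys prior. We have $\lambda\ln\lambda+\ip\psi{\pi_\lambda}=r[a](\lambda)$, and the second differences of $\psi$ are $O(v(j))$. Lemmas~\ref{lem:slack} and~\ref{lem:binpoi} therefore give
\begin{equation}
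nR_n\le\frac M2-\delta S+E\Delta+O(1).\label{eq:reduction}
\end{equation}
It remains to choose the parameters so that $E\Delta\le\delta S+O(1)$.

\subsection{The Posterior}

Mixing a Poisson law over a gamma law with shape $s$ and mean $\theta$ gives
\[
g_\theta(j)=\frac{\Gamma(s+j)}{\Gamma(s)\,j!}\frac{s^s\theta^j}{(s+\theta)^{s+j}},\qquad\sum_jg_\theta(j)z^j=\Big(1+\frac{\theta(1-z)}s\Big)^{-s}.
\]
As a function of $\theta$, $\theta^sg_\theta(j)$ is proportional to $(1+s/\theta)^{-s-j}$. It is thus increasing in $\theta$ and convex in $1/\theta$. Put
\[
\mu(j)=\int\theta^\beta g_\theta(j)\,\xi(d\theta),\qquad h(j)=\frac{\phi(j)}{\mu(j)} .
\]
The posterior of $\xi$ has density proportional to $\ell=\prod_i\mu(k_i)$ with respect to $\mathbb G_\nu$. We set all sequences to zero at $j=-1$. Given $\xi$ and $k$, the means of $\Lambda_i$ and $k_i/\Lambda_i$ are $(k_i+1)\mu(k_i+1)/\mu(k_i)$ and $\mu(k_i-1)/\mu(k_i)$. Hence
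\begin{equation}
\Delta=E_k\ip h{\cA\mu},\qquad\cA g(j)=(j+1)g(j+1)+a(j-1)g(j-1)-(a(j)+j)g(j).\label{eq:Delta}
\end{equation}

Let $\bar\xi=E_k\xi$, and let $N=E_k\sum_i\delta_{\Theta_i}$. Define $h_\theta$ by the Radon--Nikodym relation $E_k[h(j)\xi(d\theta)]=h_\theta(j)\bar\xi(d\theta)$. Conditioning first on $\xi$, and then instead on the $\Theta_i$, gives the two identities
\begin{equation}
N(d\theta)=\theta^\beta\ip{h_\theta}{g_\theta}\,\bar\xi(d\theta),\qquad\bar\xi(d\theta)=N(d\theta)+\kappa\frac{d\theta}\theta .\label{eq:N}
\end{equation}
Let $\gamma=e^{s/\kappa}$. We always take $\kappa$ large enough that $\gamma\le2$. Define the set of sequences
\[
\cH=\{f\ge0:\ \theta^\beta\ip f{g_\theta}\le\gamma\ \text{ for all }\theta>0\}.
\]
The next lemma is a posterior counterpart of the gradient inequality for the maximum likelihood mixing distribution \citep{Lindsay83}. It holds for every $k$, with no error term depending on $M$.

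\begin{lem}\label{lem:gradient}
We have $E_kh\in\cH$, and $h_\theta\in\cH$ for $\bar\xi$-almost every $\theta$. Every $f\in\cH$ satisfies $f(j)\le16(j+1)$.
\end{lem}

\begin{proof}
Fix $\theta$ and let $I=[\theta,e^{1/\kappa}\theta]$, so that $\nu(I)=1$. Under $\mathbb G_\nu$ the restriction of $\xi$ to $I$ is $t\zeta$. Here $t$ is standard exponential and independent of the probability measure $\zeta$ and of $\xi$ outside $I$. Since $\theta^sg_\theta$ is increasing,
\[
\partial_t\ell=\ell\int_Iu^\beta\ip h{g_u}\,\zeta(du)\ge\gamma^{-1}\theta^\beta\ip h{g_\theta}\,\ell .
\]
Let $\Xi$ be either $1$ or the $\xi$-mass of a relatively compact Borel subset of $(0,\infty)$. Both $\Xi$ and $\ell$ are polynomials in $t$ with nonnegative coefficients, so
\[
\int_0^\infty e^{-t}\,\Xi\,\partial_t\ell\,dt\le\int_0^\infty e^{-t}\partial_t(\Xi\ell)\,dt\le\int_0^\infty e^{-t}\,\Xi\ell\,dt .
\]
Therefore $\theta^\beta\ip{E_k[\Xi h]}{g_\theta}\le\gamma E_k\Xi$. Taking $\Xi=1$ gives $E_kh\in\cH$. The other choices show that for $\bar\xi$-almost every $u$ we have $\theta^\beta\ip{h_u}{g_\theta}\le\gamma$ for all rational $\theta$. Since $h_u$ has finite support, this extends to all $\theta$ by continuity.

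For the last claim take $\theta=(j+1)s/(s-1)\in[1,2(j+1)]$. Then $j$ is a mode of $g_\theta$. By Markov's inequality, $g_\theta$ puts mass at least $\frac12$ on the integers below $4(j+1)$. So $g_\theta(j)\ge1/(8(j+1))$, and $f(j)\le\gamma/g_\theta(j)\le16(j+1)$.
\end{proof}

\subsection{Rare Labels}

We now show that $\mu$ tracks $\phi$ at small counts. The error has to be small relative to $S$, which can be much smaller than $M$.

\begin{lem}\label{lem:fit}
For every $\epsilon>0$ there are $s_0\ge2$, $\beta_0>0$ and $\gamma_0>1$ with the following property. If $s\ge s_0$, $\beta\le\beta_0$ and $\gamma\le\gamma_0$, then $E\int v\,dN\le8S$ and
\[
EE_k|\phi(j)-\mu(j)|\le\epsilon S+O(1)\qquad(j\le J+1).
\]
\end{lem}

\begin{proof}
We localize with the weight
\[
\omega(x)=\int_{1/L}^\infty e^{-t(1+x)}\frac{dt}t .
\]
It is decreasing and convex, with $|\omega'|\le Lv^2$, $\omega''\le v^2$ and $\omega(x)\le\omega(0)e^{-x/L}$. Also $\omega(J+1)\to\infty$ as $L\to\infty$. The number $L$ will depend only on $\epsilon$, and the conditions on $s,\beta,\gamma$ will depend only on $L$.

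\emph{Step 1: two averaging bounds.} Suppose $Y\ge0$ has mean $y$ and $Ev(Y)\le1/\max(1,y)$. Then
\begin{equation}
Ev(Y)\le2v(y),\qquad E\omega(Y)\le\omega(y)+2v(y).\label{eq:F1}
\end{equation}
Indeed, $\ln v-\omega$ is convex, so
\[
E\omega(Y)-\omega(y)\le\ln\frac{Ev(Y)}{v(y)}\le\min(y,1/y)\le2v(y).
\]
The hypothesis holds for Poisson and binomial variables, by the integral formula in the proof of Lemma~\ref{lem:binpoi}. In particular $E\ip v\phi\le2S$.

Let $\Gamma_r$ denote a $\mathrm{Gamma}(r,1)$ variable, with $\Gamma_0=0$. The hypothesis also holds for $Y=\Gamma_r/l$ with integers $r\ge0$ and $l\ge1$. This is trivial if $r\le l$. Otherwise, $v(Y)$ is concave in $1/Y$, and so $Ev(Y)\le v((r-1)/l)\le l/r$.

Next suppose $U>0$ satisfies $E(1/U-1)_+\le1/(L+4)$. Then
\begin{equation}
E\,\Omega(yU)\le\Omega(y)+v(y)\qquad\text{for }\Omega\in\{v,\ \omega+2v,\ \omega+4v\}.\label{eq:F2}
\end{equation}
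This holds because $\Omega$ is decreasing, $|\Omega'|\le(L+4)|v'|$, and $v(yu)\le v(y)/u$ for $u<1$. We take $s$ so large that the hypothesis holds for $U=\Gamma_s/s$ and for $U=sl/\Gamma_{sl}$ with any $l\ge1$.

\emph{Step 2: an upper bound for $\mu$.} By (\ref{eq:F1}) and (\ref{eq:F2}), $\ip\omega{g_\theta}\le\omega(\theta)+3v(\theta)$. The generating function of $g_\theta$ at $e^{-1/L}$ also gives $\ip\omega{g_\theta}\le c_Lv(\theta)^2$, with $c_L$ independent of $s\ge2$. Since $\theta^\beta\le1+\beta\theta$, for $\beta\le1/c_L$ we have
\begin{equation}
\theta^\beta\ip\omega{g_\theta}\le\omega(\theta)+4v(\theta).\label{eq:tilt}
\end{equation}
Condition on $k$ and the partition, and consider a block $B$ of size $l$ with total count $r$. The density of $\Theta_B$ is proportional to $\theta^{r+\beta l-1}(s+\theta)^{-r-sl}$. So $\Theta_B$ has the law of $s\Gamma_{r+\beta l}/\Gamma'_{(s-\beta)l}$, with independent gamma variables. This is stochastically larger than $(\Gamma_r/l)(sl/\Gamma'_{sl})$.

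By (\ref{eq:F2}) and then (\ref{eq:F1}), the conditional means of $v(\Theta_B)$ and $(\omega+4v)(\Theta_B)$ are at most $4v(r/l)$ and $(\omega+12v)(r/l)$. Apply convexity within each block and sum over blocks:
\[
\int v\,dN\le4\ip v\phi,\qquad\int(\omega+4v)\,dN\le\ip{\omega+12v}\phi .
\]
The first inequality gives $E\int v\,dN\le8S$. Combine the second with (\ref{eq:N}) and (\ref{eq:tilt}), and note that $\int\theta^{\beta-1}v(\theta)^2d\theta<\infty$. This gives
\begin{equation}
E_k\ip\omega\mu\le\ip\omega\phi+12\ip v\phi+O(1).\label{eq:mu}
\end{equation}

\emph{Step 3: an upper bound for $h$.} We claim that if $s$ is large and $\beta$ and $\gamma-1$ are small, then
\begin{equation}
\ip f{\omega\pi_\lambda}\le\ip\omega{\pi_\lambda}+v(\lambda)\qquad\text{for all }f\in\cH,\ \lambda\ge0.\label{eq:compact}
\end{equation}
Otherwise there are counterexamples $f_l$ with $s_l\to\infty$, $\beta_l\to0$ and $\gamma_l\to1$. By Lemma~\ref{lem:gradient} a subsequence converges pointwise to some $f$. Fatou's lemma gives $\ip f{\pi_\theta}\le1$ for all $\theta>0$, and hence for $\theta=0$.

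Now $e^{-tj}\pi_\lambda(j)$ is a multiple of $\pi_{\lambda e^{-t}}(j)$, so $\omega\pi_\lambda$ is a positive mixture of Poisson laws. It follows that $\ip f{\omega\pi_\lambda}\le\ip\omega{\pi_\lambda}$. Since $(1+\lambda)\pi_\lambda(j)\le j+2$, dominated convergence gives
\[
\sup_\lambda\,(1+\lambda)\,|\ip{f_l-f}{\omega\pi_\lambda}|\le\sum_j(j+2)\,\omega(j)\,|f_l(j)-f(j)|\to0 .
\]
This contradiction proves (\ref{eq:compact}). Put $q=\sum_i\pi_{\lambda_i}$ and take $f=E_kh$. Summing over $i$ gives
\begin{equation}
E_k\ip\omega{qh}\le\ip\omega q+S.\label{eq:h}
\end{equation}

\emph{Step 4: combining the bounds.} Deleting one sample changes $\phi(j)$ by at most one, and only if its label has count $j$ or $j+1$. The Efron--Stein inequality \citep[Theorem~3.1]{BLM13} bounds the variance by the expected sum of these squared changes:
\[
\mathrm{var}\,\phi(j)\le E\big[j\phi(j)+(j+1)\phi(j+1)\big]\le2(j+2)^2S .
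\]
Lemma~\ref{lem:binpoi}, applied to the indicator of $j$, gives $|E\phi(j)-q(j)|\le2(j+1)$. Hence
\begin{equation}
E|\phi(j)-q(j)|\le(j+2)(\sqrt{2S}+2).\label{eq:phi}
\end{equation}
In particular $E\ip\omega{|\phi-q|}\le S+O(1)$.

Let $\tilde q=\sqrt{q\phi}$ and $\chi=(\mu-\tilde q)^2/\mu=\mu+qh-2\tilde q$. Add (\ref{eq:mu}) and (\ref{eq:h}), and use $\phi+q-2\tilde q\le|\phi-q|$. This gives
\[
EE_k\ip\omega\chi\le26S+O(1).
\]
From $|\mu-\tilde q|^2\le\chi(\tilde q+|\mu-\tilde q|)$ we get $|\mu-\tilde q|\le\chi+\sqrt{\chi\tilde q}$. Also $|\phi-\tilde q|\le|\phi-q|$. With $\omega_0=\omega(J+1)$ it follows that
\[
|\phi-\mu|\le(1+\sqrt{\omega_0})\chi+\tilde q/\sqrt{\omega_0}+|\phi-q| .
\]
For $j\le J+1$ we have $EE_k\chi(j)\le26S/\omega_0+O(1)$ and $E\tilde q(j)\le\frac12E[q(j)+\phi(j)]\le2(J+2)S$. Choose $L$ so that the first two terms contribute at most $\epsilon S/2+O(1)$. By (\ref{eq:phi}), the third does too.
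\end{proof}

\subsection{The Generalization Error}

We can now bound $\Delta$. Let $\cA_0$ be the operator in (\ref{eq:Delta}) with $a(j)$ replaced by $j+\frac34$. For $\sigma\in(0,\frac12)$ write $\Delta=\Delta_1+\Delta_2+\Delta_3$, where
\begin{gather*}
\Delta_1=\int_{\theta\le\sigma^2}\theta^\beta\ip{h_\theta}{\cA g_\theta}\,\bar\xi(d\theta),\qquad
\Delta_2=\int_{\theta>\sigma^2}\theta^\beta\ip{h_\theta}{\cA_0g_\theta}\,\bar\xi(d\theta),\\
\Delta_3=E_k\int_{\theta>\sigma^2}\theta^\beta\ip h{(\cA-\cA_0)g_\theta}\,\xi(d\theta).
\end{gather*}
These integrals converge absolutely by (\ref{eq:N}) and Lemma~\ref{lem:gradient}. We will use the summation by parts
\begin{equation}
\ip f{\cA g}=\sum_jg(j)\big[a(j)(f(j+1)-f(j))+j(f(j-1)-f(j))\big].\label{eq:adjoint}
\end{equation}

\paragraph{Small scales.} Let $f\in\cH$ and $\theta\le\sigma^2$. We have $f(j)\le16(j+1)$ and $\sum_jj^2g_\theta(j)\le3\theta$. So, with constants depending only on $a$,
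\[
\ip f{\cA g_\theta}=a(0)(f(1)-f(0))+O(\theta),\qquad\ip f{g_\theta}=f(0)+O(\theta).
\]
Assume that
\begin{equation}
\gamma\sigma^{-\beta}\le1+\sigma^2.\label{eq:cond1}
\end{equation}
Since $g_\sigma(0)\ge1-\sigma$ and $g_\sigma(1)\ge\sigma(1-2\sigma)$, the constraint defining $\cH$ at scale $\sigma$ gives $f(0)+\sigma(f(1)-f(0))\le1+65\sigma^2$. Hence, for a constant $c_1$ depending only on $a$,
\[
\ip f{\cA g_\theta}\le\frac{a(0)}\sigma\big(1-\ip f{g_\theta}\big)+c_1\sigma .
\]
Take $f=h_\theta$ and integrate against $\theta^\beta\bar\xi(d\theta)$, which is at most $N(d\theta)+\kappa\theta^{\beta-1}d\theta$ on this range. By (\ref{eq:N}) the first term contributes at most $a(0)\kappa/(\sigma\beta)$. Therefore
\begin{equation}
\Delta_1\le2c_1\sigma\int v\,dN+O(1).\label{eq:D1}
\end{equation}

\paragraph{Large scales.} Let $Z\sim\mathrm{Beta}(s-1,1)$. Then
\begin{equation}
\theta\cA_0g_\theta=s\,\theta\partial_\theta g_\theta+s(s-\tfrac34)(Eg_{Z\theta}-g_\theta).\label{eq:intertwine}
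\end{equation}
This is a beta--gamma intertwining of the kind studied by \citet{CPY98}. To verify it, put $y=\theta(1-z)/s$. The operator $\cA_0$ acts on generating functions as $(1-z)^2\partial_z-\frac34(1-z)$. The generating function of $g_\theta$ is $(1+y)^{-s}$. That of $Eg_{Z\theta}$ is $(1+y)^{1-s}$, since $Z\Gamma_s$ has the law of $\Gamma_{s-1}$. Both sides of (\ref{eq:intertwine}) then have generating function $s^2y^2(1+y)^{-s-1}-\frac34sy(1+y)^{-s}$.

For any $\rho>1$, convexity of $\theta^sg_\theta$ in $1/\theta$ gives
\[
\theta\partial_\theta g_\theta\le\frac{\rho^sg_{\rho\theta}-g_\theta}{1-1/\rho}-sg_\theta .
\]
After substituting this in (\ref{eq:intertwine}), only $g_\theta$ has a negative coefficient. For $f\in\cH$ we bound the other terms by the definition of $\cH$, using $EZ^{-\beta}=(s-1)/(s-1-\beta)$. The result is
\[
\theta^{1+\beta}\ip f{\cA_0g_\theta}\le\eta+c_{s,\rho}\big(1-\theta^\beta\ip f{g_\theta}\big),
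\]
where $c_{s,\rho}=s\big((1-1/\rho)^{-1}+2s-\frac34\big)$ and
\[
\eta=s\Big(\frac{\gamma\rho^{s-\beta}-1}{1-1/\rho}-s\Big)+s\Big(s-\frac34\Big)\Big(\frac{\gamma(s-1)}{s-1-\beta}-1\Big).
\]
For fixed $s$, we can take $\rho$ close to $1$, and then $\beta$ and $\gamma-1$ small, so that
\begin{equation}
\eta\le\sigma^3.\label{eq:cond2}
\end{equation}
Take $f=h_\theta$ and integrate against $\bar\xi(d\theta)/\theta$. By (\ref{eq:N}) the term with $c_{s,\rho}$ contributes exactly $c_{s,\rho}\kappa/\sigma^2$, whatever the number of labels. Since $1/\theta\le2\sigma^{-2}v(\theta)$ for $\theta>\sigma^2$,
\begin{equation}
\Delta_2\le2\sigma\int v\,dN+O(1).\label{eq:D2}
\end{equation}

\paragraph{The correction at small counts.} By (\ref{eq:adjoint}),
\[
\ip h{(\cA-\cA_0)g_\theta}=\sum_{j\le J}\big(a(j)-j-\tfrac34\big)\,g_\theta(j)\,\big[(h(j+1)-1)-(h(j)-1)\big].
\]
For $\theta>\sigma^2$ and $j\le J$ we have $g_\theta(j)\le2(J+1)\sigma^{-2}g_\theta(j+1)$. Also $|h-1|\mu=|\phi-\mu|$. So, for a constant $c_2$ depending only on $a$ and $J$,
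\begin{equation}
\Delta_3\le c_2\sigma^{-2}\sum_{j\le J+1}E_k|\phi(j)-\mu(j)|.\label{eq:D3}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $\sigma$ with $16(c_1+1)\sigma\le\delta/2$, and then $\epsilon$ with $c_2\sigma^{-2}(J+2)\epsilon\le\delta/2$. Take $s=s_0$ from Lemma~\ref{lem:fit}. Next choose $\rho$, and then $\beta\le\beta_0$ and $\gamma\in(1,\gamma_0]$, so that (\ref{eq:cond1}) and (\ref{eq:cond2}) hold. This fixes $\kappa=s/\ln\gamma$. None of these choices depends on $M$, $n$ or $p$.

By (\ref{eq:D1}), (\ref{eq:D2}), (\ref{eq:D3}) and Lemma~\ref{lem:fit}, $E\Delta\le\delta S+O(1)$. Then (\ref{eq:reduction}) gives $nR_n\le(M-1)/2+c_*$ for one stream, and (\ref{eq:streams}) gives the bound for $K$ streams. The bound on $V_\alpha$ follows from $\sum_{i=m+1}^n1/i\le\ln(n/m)$.
\end{proof}

\section{Conclusion}

A coder for which DDL is both a sequential codelength and a difference of count-based block codelengths cannot have asymptotically minimax increments. For binary labels the smallest possible excess is exactly $\varepsilon_\alpha$ per feature value. Coding the substreams separately, as \citet{DDL} do, is therefore optimal among all priors once the additive constant is tuned. Dirichlet priors are not optimal for large label alphabets, where pooling labels of similar frequency reduces the excess from order $M$ to order one.

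We have not computed $c_*$. The value implicit in the proof is large, so Theorem~\ref{thm:upper} guarantees an improvement over Dirichlet priors only for large $M$, and we do not give an efficient implementation of $W_M$. The exact optimal constant for each $M\ge3$ remains open.

\end{document}
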